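# The Price of an Unknown Alternative in Sequential Testing of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single trajectory is monitored to decide whether it comes from a known finite ergodic Markov chain $P$ or from some other chain $Q$ on the same states. Suppose that $P$ has $d$ free parameters and mixing time $t$, and that a tester who knew $Q$ would need about $T$ samples from the worst initial state. We show that, at a fixed level and up to logarithmic factors, the optimal expected stopping time without knowledge of $Q$, in the worst case over such $P$ and $Q$, is
$$T\cdot\min\Big\{d,\ \sqrt{d(1+t/T)}\Big\}.$$
For each $P$, one test attains this bound for all $Q$ at once. It needs no restarts, no reversibility, and no ergodicity or mixing assumption on $Q$. The factor $\sqrt d$ is necessary for every individual null once $T$ is large. Thus the factor $d$ that comes from the regret of a universal estimator is needed only for very slowly mixing nulls. We give applications to fixed-length identity testing and to Markov alternatives of unknown order.

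## I. Introduction

A monitor watching a network, a controller or a random number generator usually has a good model of normal operation and no model of failure. If the failure were specified in advance, Wald's sequential probability ratio test (SPRT) could be used to detect it. The basic question is how much longer detection must take when it is not.

Fields, Javidi and Shekhar [1] studied this question for Markov chains. They replace the unknown alternative in the SPRT by a sequential estimator, and show that the only cost is the estimator's regret. For fixed chains this cost becomes negligible as the level $\alpha$ tends to zero. At a fixed level, however, it is the dominant term: a model with $d$ parameters has regret of order $d\log n$ after $n$ samples, while the SPRT threshold is only $\log(1/\alpha)$.

This paper determines, up to logarithmic factors, how much of that cost is unavoidable. Let $t$ be the mixing time of a finite ergodic null and $T$ the time needed by the SPRT. In the worst case, not knowing the alternative multiplies $T$ by the following factor.

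| Mixing time of the null | Price of adaptation |
|---|---|
| $t\le T$ | $\sqrt d$ |
| $T\le t\le dT$ | $\sqrt{dt/T}$ |
| $t\ge dT$ | $d$ |

For a rapidly mixing null with $m$ states and bounded degree, about $T\sqrt m$ samples therefore suffice. This can be far too few to visit most states, let alone estimate their transition probabilities. The main difficulty is that the alternative controls which states are revisited. It may be reducible or slow, and it may differ from the null mostly at states that are seen only once.

### A. Notation

Throughout, $P$ is an irreducible aperiodic transition matrix on $m\ge2$ states, with stationary distribution $\pi$. A transition $a=(x,y)$ is *allowed* if $P_{xy}>0$, and we write $\pi_a=\pi_xP_{xy}$. The number of free parameters is
$$d=\#\{\text{allowed transitions}\}-m .$$
A *junction* is a state with at least two allowed transitions. There are between $1$ and $d$ junctions, and at most $2d$ allowed transitions leave them.

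The mixing time $t$ is the least $n\ge1$ for which all rows of $P^n$ are within total variation (TV) distance $1/2$ of each other. After $jt$ steps the chain is within $2^{-j}$ of $\pi$.

Geometric variables take values in $\{1,2,\dots\}$. The letters $c,C$ denote positive absolute constants.

## II. Problem Setup

### A. Problem Formulation

The tester observes $X_0,X_1,\dots$ and may toss private coins. Under $H_0$ the transition matrix is $P$. Under $H_1$ it is an arbitrary stochastic matrix $Q\ne P$. We write $\mathbb P_{Q,x}$ and $\mathbb E_{Q,x}$ for the chain $Q$ started at $x$, and take $\alp\in(0,1/4]$.

**Definition 1.** A stopping time $\tau$ has *level $\alpha$* if $\mathbb P_{P,x}(\tau<\infty)\le\alpha$ for all $x$. It has *power one* if $\mathbb P_{Q,x}(\tau<\infty)=1$ for all $Q\neq P$ and all $x$.

Let $R_{xy}=\sqrt{P_{xy}Q_{xy}}$. Then $R^n\mathbf 1(x)$ is the Hellinger affinity between the two laws of the first $n$ steps from $x$ [2].

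**Definition 2.** The *oracle time* is $T(Q)=\min\{n:\max_xR^n\mathbf 1(x)\le1/2\}$.

Since $P$ is irreducible, $T(Q)$ is finite for every $Q\ne P$. At a fixed level it is, up to constants, the cost of testing against a known $Q$. Indeed, the SPRT satisfies $\mathbb P_{Q,x}(\tau>jT(Q))\le\alpha^{-1/2}2^{-j}$ by Markov's inequality. Conversely, suppose a level-$\alpha$ test has mean at most $n/2$ under $Q$ from every state. Then the $n$-step laws are at TV distance at least $1/4$, so their affinity is at most $\sqrt{15/16}$ and $T(Q)\le22n$.

### B. Related Work

The closest sequential results are [1] and the work of Sethi et al. [3], who allow composite nulls and obtain the optimal leading term as $\alpha\to0$ for ergodic alternatives. Both analyses add a term of order $m^2\log n$ to the SPRT threshold.

Fixed-length identity testing from one trajectory was introduced by Daskalakis, Dikkala and Gravin [4]. They call two chains $\varepsilon$-far if $R$ has spectral radius at most $1-\varepsilon$. For symmetric chains they use $\tilde O(m/\varepsilon)$ samples plus a hitting-time term. Cherapanamjeri and Bartlett [5] obtain $\tilde O(m/\varepsilon^4)$ without that term, and Fried and Wolfer [6] extend their method to reversible chains with matching stationary distributions. Wolfer and Kontorovich [7] treat general ergodic nulls under a row-wise distance. All these bounds are at least linear in $m$. Ours allow arbitrary alternatives and are sublinear in $m$ for sparse, rapidly mixing nulls. For slowly mixing symmetric chains the earlier bounds can be smaller than ours.

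Square-root savings over estimation are classical for independent samples [8], and are known for independent samples from balanced Bayesian networks [9]. Our statistic is a split-sample chi-square statistic in that tradition, and our lower bounds use random perturbations as in [4], [8].

Two ingredients are adapted from the theory of random walks. Lemma 1 uses the entropy method of Kaimanovich and Vershik [10]. Lemma 3 uses equilibrium weights for the intersections of two paths, in the spirit of [11], [12].

## III. Theoretical Results

### A. General Approach

Define
$$\Phi(T)=\min\Big\{\sqrt{d\log 2d}\,(T+t\log 2d),\ \ \sqrt{dT(T+t)}\,\log^2(2dT),\ \ dT\log(2dT)\Big\}.$$

**Theorem 1.** *For every $P$ and $\alpha$ there is a level-$\alpha$, power-one test such that, for all $Q\ne P$ and all $x$, with $T=T(Q)$,*
$$\mathbb E_{Q,x}[\tau]\le C\,\Phi(T)\,\log\frac{\log 4T}{\alpha}.$$

**Theorem 2.**

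*(a) For all integers $d_0\ge6$, $t_0\ge1$ and $T\ge24$, there is a null with $d\le d_0$ and $t\le t_0$ for which every level-$\alpha$ test satisfies*
$$\sup_{x,\ Q:\,T(Q)\le T}\mathbb E_{Q,x}[\tau]\ge c\,T\min\Big\{d_0,\sqrt{d_0(1+t_0/T)}\Big\}.$$

*(b) For every null $P$, all $T\ge T_0(P)$ and every level-$\alpha$ test, the same supremum is at least $c\,T\sqrt d$.*

The test has three building blocks.

- **Collision test.** It compares two stretches of the trajectory at the states they share. Before each stretch it waits for the path to meet an earlier piece of itself, which makes the stretches nearly independent under *every* chain.
- **Counting test.** When the null reuses a small number of transitions, the collision test is replaced by a maximum likelihood ratio test that pays only for the transitions actually used.
- **Repetition.** These fixed-length tests are repeated along the stream, in parallel for all dyadic guesses of $T(Q)$.

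We fix $\eta=10^{-4}$, $q_0=\eta/100$, and a sufficiently small absolute constant $\gamma$ with $1/\gamma$ an integer. A *round for $T$* is a fixed-length test that, from every initial state, raises an alarm with probability at most $\eta/4$ under $P$, and at least $\eta$ under every $Q$ with $T(Q)\le T$.

### B. The Collision Test

The test has integer parameters $L\ge2$ and $s\ge1$, and a coin bias $\epsilon_a$ for each allowed transition $a$ leaving a junction. We use one of two choices:

- $s=1$ and $\epsilon_a=1$;
- any $s$, and $\epsilon_a=1/\Gamma_a$, where $\Gamma_a\ge1$ is the expected number of uses of $a$ in $sL$ consecutive null transitions, given that the first is $a$.

Set
$$D=15d,\qquad\theta=\gamma/D,\qquad k=\lceil\gamma^{-3}\log D\rceil,\qquad h=\Big\lceil\gamma^{-1}\Big(1+\sqrt{D/(s\log D)}\Big)\Big\rceil,$$
and let $B=kh/\gamma^2$, $N=sB$ and $t'=t\lceil\log_2(B/\gamma^2)\rceil$. Then
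$$s\theta hB\ge\gamma^{-6},\qquad N^2\ge\gamma^{-12}sD\log D.\tag{1}$$

**Bursts and episodes.** Private clocks cut the stream into *bursts*. A burst consists of $t'$ ignored transitions followed by a geometric number of *attempts*, with mean $s$. An attempt has two consecutive phases, each lasting a geometric number of transitions with mean $L$. Whenever an allowed transition $a$ leaves a junction in phase 2, we toss a coin with heads probability $\epsilon_a$. Let $q$ be the probability that a stationary null attempt produces at least one heads.

The *episode* of an attempt begins when a phase-1 transition is first about to leave a junction, and is empty if this never happens. It ends in *success* at the first heads. It ends in *failure* if, before that, a forbidden transition occurs or the attempt runs out. The attempt itself always runs to its end.

**Nodes and labels.** A running episode that is about to leave a junction is at a *node*. A node is the junction together with a tag: "entry" at the start of the episode, and the current phase afterwards.

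Each visit to a node produces a *label*. The label is either "failure", if the episode fails before its next node, or the transition taken together with its result (success, or the next node). Allowed paths between junctions are forced, so there are at most $3d$ nodes and $D$ labels. Since the clocks are memoryless, nodes and labels form a Markov chain under every $Q$.

In the rest of this subsection $x,y,z$ denote nodes. In a sum over labels $e$, the node that $e$ leaves is called $x$. Let $P_e$ and $Q_e$ be the probabilities of $e$ at $x$, and write $e\to y$ if $e$ continues to $y$. Let $\deg(x)$ be the number of labels leaving $x$ plus the number entering it.

**Weights.** For a stationary null attempt, let $\sigma_x$ be the probability that the episode begins at $x$. Let $H(x,z)$ be the expected number of visits to $z$ in the rest of a null episode from $x$, counting the present visit. Define row vectors
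$$p=\sigma H,\qquad\nu=(\sigma+\theta\deg)H,$$
and put $p_e=p_xP_e$, $\nu_e=\nu_xP_e$ and $\omega_e=1/(\nu_e+\theta)$. From the definitions,
$$\nu\ge p,\qquad\nu_z\ge\theta H(x,z),\qquad\nu_y\ge\sum_{e\to y}\omega_e^{-1},\qquad\sum_{e\text{ success}}\omega_e^{-1}\le1+3\gamma\le2.\tag{2}$$

**Statistics.** A *batch* is a geometric number of consecutive bursts, with mean $B$. For two batches with node and label counts $n$ and $n'$, let
$$S=\sum_e\omega_e(n_e-n_xP_e)(n'_e-n'_xP_e),\qquad Y=\sum_{e\text{ success}}\omega_en_en'_e,\qquad Z[g]=\sum_xg_xn_xn'_x.$$
Finally, put $b_x=\theta\deg(x)/\nu_x^2+\gamma\mathbf 1\{x\text{ is an entry node}\}/\nu_x$.

> **Algorithm 1: Collision test**
>
> 1. Choose $j$ uniformly from $\{1,\dots,k\}$ and run $jh$ bursts. The *anchor* is the set of nodes visited in the last $h$ of them.
> 2. Do the following twice. Wait for a visit to the anchor. Then record a batch, beginning with the $J$-th burst after the current one, where $J$ is a fresh geometric variable with mean $B$.
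> 3. If steps 1–2 are not finished within $B(t'+2sL)/\gamma^2$ transitions, stop and raise an alarm. Otherwise raise an alarm unless all of the following hold:
>    - (A1) $\omega_en_e\le\gamma N^2$ and $\omega_en'_e\le\gamma N^2$ for every $e$;
>    - (A2) $S\le\gamma^{1/2}N^2$ and $Z[b]\le\gamma^{1/2}N^2$;
>    - (A3) $Y\ge\gamma^{1/4}N^2$.

**Proposition 1.** *If $q\ge q_0$ and $L\ge\gamma^{-6}T$, Algorithm 1 is a round for $T$.*

In its proof, all implicit constants are independent of $\gamma$.

#### 1) Behavior under the null

We first show that a stationary attempt succeeds with probability at least an absolute constant $c_0$. Extend the path to a two-sided stationary one and let $j=2/q_0$. A given time is a junction visit preceded by $jL$ junction-free times with probability at most $1/(jL)$, because such times are more than $jL$ apart. So, with probability at least $q-1/j$, phase 2 produces a heads and one of the $jL$ times before phase 2 is a junction visit. Independently, phase 1 lasts at least $jL$ steps with probability at least $4^{-j}$. We may take $c_0=4^{-j}q_0/2$.

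By the choice of $t'$, the first $B/\gamma$ bursts can be coupled with independent stationary bursts, with failure probability at most $\gamma$. We work with the latter. One burst has expected counts $sp$.

*Shared successes.* Let $\varphi$ be the statistic $Y$ for two single bursts. By Cauchy–Schwarz and (2),
$$s^2c_0^2/2\le\mathbb E\varphi=s^2\sum_{e\text{ success}}\omega_ep_e^2\le s^2.$$
Given one burst, the mean of $\varphi$ is at most $s$ times its number of attempts. This conditional mean therefore has second moment at most $2s^4$.

Start from a use of a success label, counting that use. The rest of the burst has at most $s$ successes in expectation, and at most $4$ of any given label. The latter is clear if $s=1$. Otherwise the remaining duration has mean at most $2sL$ and is independent of the path, so $a$ is used at most $3\Gamma_a$ more times in expectation. Since $\omega_e\le1/\theta$, Appendix B gives $\mathbb E\varphi^2\le16s^3/\theta$.

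Now compute $Y$ from two independent groups of $i$ and $i'$ bursts. Chebyshev's inequality gives
$$\mathbb P\big(Y<ii's^2c_0^2/4\big)\le C\Big(\frac1i+\frac1{i'}+\frac1{s\theta ii'}\Big).\tag{3}$$

*Timing.* Apply (3) with $i=h$ and $i'=B$, and use (1). Each wait for the anchor ends within $B$ bursts, except with probability $O(\gamma)$. By Markov's inequality, the algorithm uses at most $B/\gamma$ bursts and finishes on time, except with probability $O(\gamma)$.

*(A1).* Given that $e$ is used in a burst, its number of uses $\tilde n_e$ is geometric. By (2), its mean is at most $1+s\nu_e/\theta\le s/(\theta\omega_e)$. A geometric variable $J$ satisfies $\mathbb Ee^{uJ}\le1+2u\mathbb EJ$ when $0\le u\mathbb EJ\le1/2$. Hence
$$\mathbb E\exp\big(\theta\omega_e\tilde n_e/(2s)\big)\le1+\theta .$$
For a batch of at most $B/\gamma$ bursts, it follows that $\mathbb P(\omega_en_e>\gamma N^2)\le\exp(-\theta\gamma N^2/(4s))$. By (1) and a union bound, (A1) fails with probability $O(\gamma)$.

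*(A2).* The vector $(n_e-n_xP_e)_e$ is the final value of a martingale. Its second-moment matrix is at most $N\operatorname{diag}(p_e)$ in the semidefinite order, so $\mathbb ES^2\le DN^2$. Also $\mathbb EZ[b]=N^2\sum_xb_xp_x^2\le3\gamma N^2$. Thus (A2) fails with probability $O(\gamma^{1/2})$.

*(A3).* Both batches have at least $2\gamma^{1/8}B/c_0$ bursts, except with probability $O(\gamma^{1/8})$. Then (3) gives (A3), except with probability $O(\gamma)$.

The total alarm probability is $O(\gamma^{1/8})$, which is at most $\eta/4$ for small $\gamma$.

#### 2) Behavior under the alternative

Fix $Q$ with $T(Q)\le\gamma^6L$. The law of a batch is determined by the law $\zeta$ of its first node, with an extra value for a batch that has no nodes. We call this a $\zeta$-batch.

**Lemma 1 (Regeneration).** *The probability of no alarm is at most $5\gamma$ plus the supremum over $\zeta$ of the probability that two independent $\zeta$-batches satisfy (A1)–(A3).*

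*Proof.* Let $F_x$ be the law of the first node of the batch recorded in step 2 after a visit to $x$. Consider also a fictitious batch that begins with burst $J+1$ of the stream, for an independent geometric $J$ with mean $B$. Let $M_n$ be the conditional law of its first node given the stream up to time $n$.

Then $M_n$ is a martingale of distributions on at most $D$ points. Suppose node $x$ is visited at a time $n$ within the first $kh$ bursts. The fictitious batch has already begun with probability at most $kh/B\le\gamma$. By memorylessness, $\|M_n-F_x\|_{TV}\le\gamma$.

For stopping times $n_1\le n_2$, the expected relative entropy of $M_{n_2}$ with respect to $M_{n_1}$ equals the expected drop in entropy. These drops sum to at most $\log D$ over the $k$ groups of $h$ bursts. By Pinsker's inequality, the squared TV change of $M$ across the randomly chosen group has mean at most $(\log D)/k\le\gamma^3$.

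By Doob's inequality, with probability at least $1-\gamma$ the martingale stays throughout that group within $\gamma$ of its value $\zeta$ at the start of the group. Then $\|F_x-\zeta\|_{TV}\le2\gamma$ for every $x$ in the anchor.

Given such an anchor, couple each recorded batch with a fresh $\zeta$-batch, at a cost of $2\gamma$ each. If the anchor is not revisited, an alarm is raised anyway. ∎

From now on the two batches are independent $\zeta$-batches. Put
$$\delta_e=Q_e-P_e,\qquad I_x=\sum_{e\text{ leaving }x}\omega_e\delta_e^2,\qquad\lambda=\gamma^{1/2}N^2.$$
The unobservable quantity $Z[I]$ measures the information available at shared nodes.

**Lemma 2 (Shared information is detected).** *The probability that (A1) and (A2) hold and $Z[I]>8\lambda$ is $O(\gamma^{1/4})$.*

*Proof.* Along a batch, $\exp(n_xQ_e/2-n_e)$ is a supermartingale. By Ville's inequality, outside an event of probability $2\gamma$, we have $n_xQ_e\le2n_e+2\log(D/\gamma)$ for all labels in both batches. With (A1) and (1), this gives
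$$\omega_en_xQ_e\le4\gamma N^2,\qquad\omega_en'_xQ_e\le4\gamma N^2.\tag{4}$$

Put $\xi_e=n_e-n_xQ_e$. Then $S=Z[I]+S_1+S_2+S_3$, where
$$S_1=\sum_e\omega_e\delta_en'_x\xi_e,\qquad S_2=\sum_e\omega_e\delta_en_x\xi'_e,\qquad S_3=\sum_e\omega_e\xi_e\xi'_e.$$
For $u\ge\lambda$, let $\Omega_u$ be the event that (4), (A2) and $Z[I]\le u$ all hold.

Given the second batch, $S_1$ is the final value of a martingale. Its predictable variation is at most $\sum_e\omega_e^2\delta_e^2(n'_x)^2n_xQ_e$, which is at most $4\gamma N^2u$ on $\Omega_u$. Lenglart's inequality (Appendix A) gives $\mathbb P(\Omega_u,\,|S_1|\ge u/8)\le C\gamma N^2/u$. The same holds for $S_2$.

Given the second batch, the predictable variation of $S_3$ is at most $A=\sum_e\omega_e^2n_xQ_e(\xi'_e)^2$. Given the first batch, $A$ is the final value of a submartingale whose compensator is at most
$$\sum_e\omega_e^2Q_e^2n_xn'_x\le\frac2\theta\big(Z[b]+Z[I]\big).$$
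This is at most $4u/\theta$ on $\Omega_u$. Apply Lenglart's inequality to both processes, with threshold $u^{3/2}\theta^{-1/2}$ for $A$. We get
$$\mathbb P(\Omega_u,\,|S_3|\ge u/8)\le C/\sqrt{\theta u}\le C\sqrt{\gamma N^2/u}.$$

If $u\ge16\lambda$, $Z[I]>u/2$ and $S\le\lambda$, then some $|S_i|\ge u/8$. Summing over $u=2^j\lambda$, $j\ge4$, proves the lemma. ∎

Lemma 2 does not bound $\mathbb EZ[I]$, because shared nodes could occur in rare, very large clusters. The next lemma isolates the nodes that cause such clusters.

Let $\mu_x=\mathbb En_x$ and $\mu_e=\mu_xQ_e$. Let $G_x$ be the vector of expected node counts in the rest of a batch from $x$, counting the present visit. Let $G_e$ be the corresponding vector after label $e$. Thus $G_e=G_y$ if $e\to y$, and
$$G_x=\mathbf 1_x+\sum_{e\text{ leaving }x}Q_eG_e.\tag{5}$$

**Lemma 3 (Equilibrium weights).** *Suppose $g\ge0$ and $\mathbb P(Z[g]>\eta)\le3\eta$. Then there is $0\le\tilde g\le g$ such that, with*
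$$\|f\|^2=\sum_z\tilde g_zf(z)^2,\qquad W_x=\|G_x\|^2,\qquad\Delta_e=\|G_e-G_x\|,\qquad V=\{x:W_x<1\},$$
*the following hold:*

*(a) $\tilde g=g$ on $V$, and all of $\|\mu\|$, $\|G_x\|$, $\|G_e\|$ are at most $2$;*

*(b) $\sum_e\mu_e^2\Delta_e^4\le160$;*

*(c) with probability at least $0.6$, the batches share no node with $W_x\ge1/2$.*

*Proof.* By Brouwer's theorem, the map $\tilde g\mapsto\tilde g+1-W$, clipped coordinatewise to $[0,g]$, has a fixed point. At that point $W_x\le1$ wherever $\tilde g_x>0$, and $W_x\ge1$ wherever $\tilde g_x<g_x$. In particular $\tilde g\le1$.

Write $Z=Z[\tilde g]$. For every common initial law, Appendix B gives $\mathbb EZ^2\le4\mathbb EZ$, and hence $\mathbb EZ\le4$. Since $\mathbb EZ$ is the squared norm of the expected count vector, (a) follows.

For (b), work in the inner product defined by $\tilde g$. When label $e$ is revealed, the Doob martingale of the node count vector $n$ jumps by $f_e=G_e-G_x+\mathbf 1_x$. Orthogonality of increments gives $\sum_e\mu_e\,f_e\otimes f_e\preceq\mathbb E[n\otimes n]$. Taking squared Hilbert–Schmidt norms and dropping nonnegative cross terms,
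$$\sum_e\mu_e^2\|f_e\|^4\le\|\mathbb E[n\otimes n]\|_{HS}^2=\mathbb EZ^2\le16.$$
Also $\sum_e\mu_e^2\|\mathbf 1_x\|^4\le\sum_x\mu_x^2\tilde g_x\le4$. Part (b) follows from $\Delta_e^4\le8\|f_e\|^4+8\|\mathbf 1_x\|^4$.

For (c), Cauchy–Schwarz gives $\mathbb EZ\le\eta+\sqrt{12\eta\,\mathbb EZ}$. Hence $\mathbb EZ\le14\eta$ and $\mathbb EZ^2\le56\eta$. Let $Z_{i,j}$ be the conditional mean of $Z$ given the first $i$ steps of one batch and the first $j$ of the other. Applying Doob's $L^2$ inequality in each batch in turn (Cairoli's inequality) gives $\mathbb E\sup_{i,j}Z_{i,j}^2\le16\,\mathbb EZ^2$. A shared node $x$ forces $\sup_{i,j}Z_{i,j}\ge W_x$. So the exceptional probability is at most $4\cdot16\cdot56\eta<0.4$. ∎

The last lemma is the only one that uses the separation of $Q$ from $P$. It says that many shared successes cannot occur without much shared information.

**Lemma 4 (Flow inequality).** *Let $\Lambda\ge1/\theta$, and suppose Lemma 3 applies to $g=(I+b)/\Lambda$. Then*
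$$\sum_{e\text{ success}:\ W_x<1/2}\omega_e\mu_e^2\le C\Lambda.$$

*Proof.* **Step 1: a potential.** Let $w_x$ be the sum, over label sequences leading from $x$ to success, of the geometric mean of their probabilities under $P$ and $Q$. Set $w_e=w_y$ if $e\to y$, $w_e=1$ for success, and $w_e=0$ for failure. Then
$$w_x=\sum_{e\text{ leaving }x}\sqrt{P_eQ_e}\,w_e\le1.$$

A successful label sequence determines the underlying path. From an entry node, success within $T(Q)/\gamma$ transitions requires phase 1 to end by then, which has probability at most $\gamma^5$. By Cauchy–Schwarz, longer sequences contribute at most $\max R^{T(Q)/\gamma}\mathbf 1\le2^{-1/\gamma}$. So $w_x\le\gamma^2$ at entry nodes.

For both nodes and labels define
$$v=\sqrt w,\qquad u=(1-\|G\|^2)_+,\qquad\Psi=vu^2.$$
Then $\Psi_x=0$ off $V$, $\Psi_x\le\gamma$ at entry nodes, and $|u_e-u_x|\le4\Delta_e$.

**Step 2: error terms.** Put $\rho_x=\mu_x/\nu_x$ and $\kappa_x=\mu_x^2/\nu_x$. Lemma 3(a) gives
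$$\sum_{x\in V}\Big(\mu_x^2I_x+\theta\deg(x)\rho_x^2+\gamma\kappa_x\mathbf 1\{x\text{ entry}\}\Big)\le4\Lambda.\tag{6}$$
Call a label *regular* if $\nu_e\ge\theta$ and $r_e=Q_e/P_e$ lies in $[1/2,3/2]$. For $x\in V$, summing over the labels leaving $x$, let
$$E_x=\sum_{\rm reg}P_e\big((r_e-1)^2+\Delta_e^2\big)+\sum_{\rm irreg}(P_e+Q_e)+\tilde g_xG_x(x).$$
We claim that
$$\sum_{x\in V}\Big(\kappa_xE_x+\sum_{\rm irreg}\omega_e\mu_e^2\Big)\le C\Lambda.\tag{7}$$

For regular labels,
$$\kappa_xP_e(r_e-1)^2\le2\mu_x^2\omega_e\delta_e^2,\qquad\kappa_xP_e\Delta_e^2\le2\rho_x\mu_e\Delta_e^2\le\theta\rho_x^2+\mu_e^2\Delta_e^4/\theta.$$

An irregular label has $\nu_e<\theta$, or has $\nu_e\ge\theta$ and $P_e\le2|\delta_e|$. In either case, both $\kappa_xP_e$ and $\omega_e\mu_e^2$ are at most $9(\mu_x^2\omega_e\delta_e^2+\theta\rho_x^2)$. Moreover,
$$\kappa_xQ_e=\rho_x\mu_e\le\kappa_xP_e+\theta\rho_x^2+\omega_e\mu_e^2.$$

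Finally, $g_xG_x(x)^2\le1$ on $V$, so $G_x(x)/\nu_x\le\sqrt{\Lambda/\theta}\le\Lambda$ there. Hence $\sum_V\kappa_x\tilde g_xG_x(x)\le\Lambda\|\mu\|^2\le4\Lambda$. Summing these bounds, using (6) and Lemma 3(b), proves (7).

**Step 3: a one-step inequality.** We show that, for $x\in V$,
$$\sum_{\rm reg}P_er_e^2\Psi_e\le\Psi_x+CE_x.\tag{8}$$

Let $\beta_e=W_x-\|G_e\|^2$, so that $u_e=(u_x+\beta_e)_+$ and $|\beta_e|\le4\Delta_e\le16$. By (5) and Jensen's inequality, $\sum_eQ_e\beta_e\le2\tilde g_xG_x(x)$. Expanding $(u_x+\beta_e)^2$ gives $\sum_eQ_eu_e^2\le u_x^2+CE_x$.

For regular labels put $\hat u_e=r_e^{7/8}u_e$ and $\hat v_e=r_e^{1/4}v_e$, so that $r_e^2\Psi_e=\hat v_e\hat u_e^2$. We have
$$r_e^{7/4}=r_e+\tfrac34(r_e-1)+O\big((r_e-1)^2\big),\qquad u_e^2=u_x^2+O(\Delta_e),\qquad\Big|\sum_{\rm reg}P_e(r_e-1)\Big|\le E_x.$$
Together with the recursion for $w$, these give
$$\sum_{\rm reg}P_e\hat u_e^2\le u_x^2+CE_x,\qquad\sum_{\rm reg}P_e(\hat u_e-u_x)^2\le CE_x,\qquad\sum_{\rm reg}P_e\hat v_e^2\le v_x^2.\tag{9}$$

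If $v_x=0$, then (8) is trivial. Otherwise, using $\hat v_e\le2$ and $v_x\le1$,
$$\begin{aligned}(\hat v_e-v_x)\hat u_e^2&\le u_x^2\Big[(\hat v_e-v_x)+\tfrac12(\hat v_e-v_x)^2\Big]+4(\hat u_e-u_x)^2\\&\le u_x^2\,\frac{\hat v_e^2-v_x^2}{2v_x}+4(\hat u_e-u_x)^2.\end{aligned}$$
Multiply by $P_e$ and sum over regular labels. By (9) and $1-\sum_{\rm reg}P_e\le E_x$, the result is at most $CE_x$. Adding $v_x\sum_{\rm reg}P_e\hat u_e^2$ gives (8).

**Step 4: summation.** At a node $y$ that is not an entry node, $\mu_y=\sum_{e\to y}\mu_e$. By (2),
$$\kappa_y=2\rho_y\mu_y-\rho_y^2\nu_y\le\sum_{e\to y}\big(2\rho_y\mu_e-\rho_y^2/\omega_e\big)\le\sum_{e\to y}\min\{\omega_e\mu_e^2,\ 2\rho_y\mu_e\}.$$
Multiply by $\Psi_y$ and sum over such $y\in V$. The labels contribute as follows.

- If $x\notin V$, then $\Psi_y\le16\Delta_e^2$, so the contribution is at most $16(\theta\rho_y^2+\mu_e^2\Delta_e^4/\theta)$. These terms sum to $O(\Lambda)$ by (6) and Lemma 3(b).
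- Irregular labels with $x\in V$ contribute $O(\Lambda)$ in total, by (7).
- A regular label with $x\in V$ contributes at most $\kappa_xP_er_e^2\Psi_e$.

Entry nodes contribute at most $4\Lambda$ to $\sum_y\kappa_y\Psi_y$, by (6). Applying (8) and (7), we obtain
$$\sum_y\kappa_y\Psi_y\le C\Lambda+\sum_x\kappa_x\Psi_x-\sum_{x\in V}\kappa_x\sum_{\text{reg success}}P_er_e^2u_e^2.$$
The last sum is therefore at most $C\Lambda$.

If $W_x<1/2$, then $1\le4u_x^2\le8u_e^2+128\Delta_e^2$. Since $\omega_e\mu_e^2\le\kappa_xP_er_e^2$ for regular labels, one more use of (7) proves the lemma. ∎

*Completion of the proof of Proposition 1.* Suppose the alarm probability under $Q$ is below $\eta$, and let $\gamma$ be small. By Lemma 1, for some $\zeta$ the checks hold for independent $\zeta$-batches with probability at least $1-2\eta$. By Lemma 2, $\mathbb P(Z[I+b]>9\lambda)\le3\eta$. So Lemmas 3 and 4 apply with $\Lambda=9\lambda/\eta$.

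By (A3) and Lemma 3(c), with probability at least $1/2$, the part of $Y$ coming from nodes with $W_x<1/2$ is at least $\gamma^{1/4}N^2$. By Lemma 4, its mean is at most $C\gamma^{1/2}N^2$. This is a contradiction for small $\gamma$. ∎

From here on, constants may depend on $\gamma$. The length of Algorithm 1 is at most
$$C\Big(\log D+\sqrt{(D\log D)/s}\Big)\big(t\log D+sL\big).\tag{10}$$

### C. The Counting Test

Given $T$, let $\ell=\gamma^{-6}\lceil\log(2dT)\rceil$ and $L=\ell T$. The test takes a set $U$ of states and an integer $s\le2d$, and reads $n=sL$ transitions.

Let $\hat Q$ have the empirical rows at the junctions in $U$ that were left at least once, and the rows of $P$ elsewhere. For a stochastic matrix $Q'$, put
$$\mathcal L(Q')=\prod_{i<n:\ X_i\in U}\frac{Q'(X_i,X_{i+1})}{P(X_i,X_{i+1})}.$$
The test raises an alarm unless all of the following hold:

- (B1) all transitions are allowed, and at most $s$ distinct ones leave junctions in $U$;
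- (B2) in at least $3/4$ of the $s\ell$ consecutive blocks of length $T$, every transition starts in $U$;
- (B3) $\mathcal L(\hat Q)\le(2dn+1)^s/\gamma$.

**Proposition 2.**

*(a) With $U$ the whole state space and $s=2d$, this test is a round for $T$.*

*(b) Suppose $s\le2d$, and the biases $\epsilon_a=1/\Gamma_a$ for $(L,s)$ give $q<q_0$. Then for a suitable $U$, the test preceded by $t\lceil\log_2(1/\gamma)\rceil$ ignored steps is a round for $T$.*

*Proof.* Let $T(Q)\le T$. Take one block's contribution to $\mathcal L(Q)^{-1/2}$, and double it if all the block's transitions start in $U$. The conditional mean of this variable under $Q$ is at most $1+\max R^T\mathbf 1\le3/2$. Since $1.5\cdot2^{-3/4}<0.9$,
$$\mathbb E_Q\big[\mathcal L(Q)^{-1/2};\ \text{(B2)}\big]\le0.9^{s\ell}.$$
Under (B1) we have $\mathcal L(Q)\le\mathcal L(\hat Q)$. So the probability of no alarm is at most $\gamma^{-1/2}(2dn+1)^{s/2}\,0.9^{s\ell}$. This is at most $1/2$, because $2dn+1\le\ell(2dT)^3$.

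Now consider the null. Under (B1), $\hat Q$ takes at most $(2dn+1)^s$ values, and each fixed $\mathcal L(Q')$ has mean at most one. So (B1) holds while (B3) fails with probability at most $\gamma$. In case (a), (B1) and (B2) always hold, which finishes that case.

In case (b), let $U$ be the set of states from which phase 2 of a null attempt produces a heads with probability at most $1/2$. At a cost of $\gamma$, assume stationarity. By the strong Markov property, phase 2 contains a transition starting outside $U$ with probability at most $2q$. It lasts at least $T$ steps with probability at least $1/2$, so a block contains such a transition with probability at most $4q$. Hence (B2) fails with probability at most $16q$.

Count the heads in phase 2 on transitions starting in $U$. The count is positive with probability at most $q$, and each such heads is followed by another with probability at most $1/2$. Therefore $L\sum_a\pi_a\epsilon_a\le2q$, where $a$ ranges over allowed transitions leaving junctions in $U$.

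Counting uses of $a$ in $2n$ steps shows that $a$ appears in the first $n$ steps with probability at most $2n\pi_a/\Gamma_a$. The expected number of distinct transitions in (B1) is thus at most $4qs$, and (B1) fails with probability at most $4q$. The total alarm probability is at most $2\gamma+20q_0\le\eta/4$. ∎

### D. The Sequential Test

*Proof of Theorem 1.* We first construct, for every $T$, a round of length at most $C\Phi(T)$.

For the first term of $\Phi$, use Algorithm 1 with $s=1$, $\epsilon_a=1$ and $L=\max\{\gamma^{-6}T,4t\}$. The null visits a junction by time $2t$ from every state. Otherwise $P^{2t}(x,y)=1$ for some $x$ and some non-junction $y$. Then $y$ and its unique successor would both have stationary mass at least $3/4$, so $y$ would be absorbing. It follows that $q\ge1/2$, and Proposition 1 and (10) apply.

The third term is Proposition 2(a).

Up to a constant, the second term exceeds the first if $t\le\ell T$, and exceeds the third if $t\ge dT$. In the remaining range take $L=\ell T$, $s=\lceil t/L\rceil\le d$ and $\epsilon_a=1/\Gamma_a$. If $q<q_0$, Proposition 2(b) gives a round of length $O(t)$. If $q\ge q_0$, Proposition 1 and (10) give one of length
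$$O\big(t\log^2D+\sqrt{dLt}\,\log^{3/2}D\big).$$
Both are $O\big(\sqrt{dTt}\,\log^2(2dT)\big)$, since $t\le\sqrt{dTt}$.

For each $j\ge0$, run rounds for $2^j$ back to back on the same stream, with alarm indicators $A_{j,1},A_{j,2},\dots$. Stop as soon as, for some $j$ and $i$,
$$\prod_{l\le i}\frac{1+A_{j,l}}{1+\eta/4}\ge\frac{(j+1)(j+2)}{\alpha}.$$
Under $P$ each product is a supermartingale. Ville's inequality and a union bound over $j$ give level $\alpha$.

Under $Q$, take $j=\lceil\log_2T(Q)\rceil$. The logarithm of each factor is at most $\log2$ and has conditional mean at least $\eta\log2-\eta/4\ge\eta/4$. By optional stopping, the expected number of rounds is at most $(4/\eta)\log\big(2(j+1)(j+2)/\alpha\big)$. Multiplying by the length of a round gives the stated bound, and with it power one. ∎

**Remark 1.** For a fixed null, fixed $\alpha$ and large $T$, Theorems 1 and 2(b) differ by a factor $O(\sqrt{\log2d}\,\log\log T)$. An iterated logarithm is known to be unavoidable for power-one tests even with independent data [13].

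**Remark 2.** Our test can be run alongside that of [3], each at level $\alpha/2$. The combination satisfies Theorem 1 and keeps their first-order optimality as $\alpha\to0$ for ergodic alternatives.

### E. Lower Bounds

*Proof of Theorem 2(a).* Put
$$u=\lfloor T/6\rfloor,\qquad K=\max\big\{1,\min\{\lfloor t_0/u\rfloor,\lfloor d_0/6\rfloor\}\big\},\qquad M=\lfloor d_0/(6K)\rfloor.$$
The null has a hub $o$ and $M$ ladders of height $K$, with states $(i,j,b)\in[M]\times[K]\times\{0,1\}$. From height $K$ it moves to $o$. From any other state it jumps to $o$ with probability $1/(Ku)$, *advances* with probability $1/u$, and otherwise stays. Advancing from $o$ enters a uniformly chosen ladder at height one, and advancing elsewhere increases the height by one. Each advance draws a fair bit $b$.

This chain is ergodic, and $d\le6MK\le d_0$. All rows give mass at least $1/(Ku)$ to $o$, and at least $3/4$ if $K=1$. Hence $t\le t_0$.

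Draw an alternative by fixing the bit of each pair $(i,j)$ independently and uniformly. Every row below height $K$ then has affinity $1-(1-2^{-1/2})/u$ with the null row. At least every second step uses such a row, so $T(Q)\le6u\le T$.

Start at $o$. The mixture of alternatives can be coupled exactly with the null until some ladder is entered twice. Let $n=\lfloor Ku\sqrt M/50\rfloor$. Each ladder entry after the first requires a jump to $o$ or $K$ advances. The number of such entries by time $n$ therefore has mean at most $2n/(Ku)$, and exceeds $\sqrt M/4$ with probability at most $0.16$. The first $\lfloor\sqrt M/4\rfloor+1$ entries contain a repeat with probability at most $1/16$.

The two laws of the first $n$ steps are thus within TV distance $1/4$. Under the mixture, $\tau>n$ with probability at least $1/2$. Finally,
$$Ku\sqrt M\ge cT\sqrt{d_0K},\qquad K\ge c\min\{d_0,\,1+t_0/T\},$$
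which gives the bound. ∎

*Proof of Theorem 2(b).* Choose $d'\in[d/2,d]$ disjoint pairs of allowed transitions, the two members of each pair leaving the same state. For pair $j=(a,a')$ at state $x$, perturb the two probabilities by $\pm\delta_j$ and $\mp\delta_j$, with independent fair signs for different pairs. Choose $\delta_j$ so that
$$\chi_j:=\delta_j^2\Big(\frac1{P_a}+\frac1{P_{a'}}\Big)=\frac{64}{d'T\pi_x}.$$
For large $T$ this defines a stochastic matrix, and $1-\sum_yR_{xy}\ge\frac19\sum_{j\text{ at }x}\chi_j$.

With null probability $1-o(1)$, every $x$ is left at least $T\pi_x/2$ times in $T$ steps. Along these paths the affinity deficits sum to more than $3$, so they contribute at most $e^{-3}$ to $R^T\mathbf 1$. The other paths contribute $o(1)$ by Cauchy–Schwarz. Hence $T(Q)\le T$.

Let $n=\lfloor cT\sqrt d\rfloor$. Generate the path from lists of $n_x=\lceil2n\pi_x\rceil$ independent successors of each state $x$. Averaging over two independent sign vectors, the chi-square divergence between the mixture and null laws of the lists is at most
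$$\exp\Big(\tfrac12\sum_x\sum_{j\text{ at }x}n_x^2\chi_j^2\Big)-1\le\exp\Big(\frac{Cn^2}{dT^2}\Big)-1.$$
For small $c$, the TV distance is at most $1/8$. With null probability at least $3/4-o(1)$, the lists last for $n$ steps and $\tau>n$. The same event has probability at least $1/2$ under the mixture. ∎

## IV. Applications

### A. Fixed-Length Identity Testing

The relation between one-sided testing and identity testing is raised as a question in [1]. Our rounds serve both purposes.

**Corollary 1.** *Let $0<\varepsilon\le1$ and $0<\beta\le1/2$. From any initial state,*
$$C\sqrt{d\log2d}\,\big(1/\varepsilon+t\log2d\big)\log(1/\beta)$$
*transitions suffice to distinguish $P$, with error at most $\beta$, from every $Q$ for which $R$ has spectral radius at most $1-\varepsilon$.*

*Proof.* It is enough to show $T(Q)\le C(t+1/\varepsilon)$. We can then count alarms in $C\log(1/\beta)$ rounds and apply Azuma's inequality.

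Let $n=3t+\lceil1/\varepsilon\rceil$ and $A=\{y:R^n\mathbf 1(y)\ge0.99\}$. A geometric mean is at least the minimum, and the affinity bounds the TV distance. So for every set $A'$,
$$R^n(x,A')\ge P^n(x,A')-\sqrt{2\big(1-R^n\mathbf 1(x)\big)}.$$

Suppose $R^{2n}\mathbf 1(x_0)\ge0.999$ for some $x_0$. Then $R^n(x_0,A^c)\le0.1$, so $P^n(x_0,A^c)\le0.145$. By mixing, $P^n(x,A)\ge0.73$ for all $x$, and hence $R^n(x,A)\ge1/2$ for all $x\in A$. The spectral radius of $R^n$ is then at least $1/2$, contradicting $(1-\varepsilon)^n\le1/e$. Thus $\max R^{2n}\mathbf 1<0.999$, and $T(Q)\le1400n$. ∎

### B. Alternatives of Unknown Order

An order-$k$ Markov source on $m$ symbols is a sparse chain on words of length $k$. This chain is generally not reversible, even when the symbols are independent.

**Corollary 2.** *Suppose $P$ has positive entries. There is one level-$\alpha$ test such that, for every $k\ge1$ and every order-$k$ source whose transition law differs from the null,*
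$$\mathbb E[\tau]\le C\,m^{(k+1)/2}(k\log m)^{3/2}\,(T+t+k)\log\frac{k\log4T}{\alpha},$$
*where $T$ is the oracle time for the chain of length-$k$ words. For each $k$ and all large $T$, order $m^{(k+1)/2}T$ is necessary in the worst case.*

*Proof.* The null chain on words has $m^k(m-1)$ parameters and mixing time at most $t+k$. Apply Theorem 1 to it at level $\alpha/(k(k+1))$, for all $k$ in parallel. The alternatives in the proof of Theorem 2(b) have the same support as this chain, so they are order-$k$ sources. ∎

The corresponding regret-based guarantee carries the factor $m^{k+1}$.

## V. Future Work

The absolute constants in our construction are very large, and a practical test with the same guarantee remains to be found. We have also not determined the exact logarithmic factors, or the optimal joint dependence on $d$ and $\alpha$.

Theorem 2(a) takes the worst case over nulls, while Theorem 2(b) holds for every null but only for large $T$. For a particular chain and moderate $T$, short returns to the same state can make testing easier. A characterization for each chain and each $T$ would have to account for them. Finally, Lemma 1 uses no property of the null, and may be useful when the null is composite or has to be learned from data.

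## Appendix

### A. Maximal Inequalities

*Ville's inequality.* A nonnegative supermartingale started at $1$ ever reaches $u$ with probability at most $1/u$.

*Lenglart's inequality.* Let $Y_n\ge0$ be adapted and $A_n$ predictable and nondecreasing, with $Y_0=A_0=0$ and $Y-A$ a supermartingale. Then
$$\mathbb P\Big(\sup_nY_n\ge y,\ A_\infty\le a\Big)\le a/y.$$
This follows by stopping just before $A$ exceeds $a$. It applies in particular to the square of a martingale and its predictable variation.

### B. Second Moment of Collisions

Let $n,n'$ be the visit counts of two independent copies of a terminating finite Markov chain. Let $\mu$ be their mean, and let $G(x,z)$ be the expected number of visits to $z$ from $x$, counting time zero. Splitting pairs of visits by their order gives
$$\mathbb E[n_xn_z]\le\mu_xG(x,z)+\mu_zG(z,x).$$
So for $g\ge0$ and $Z=\sum_xg_xn_xn'_x$,
$$\mathbb EZ^2=\sum_{x,z}g_xg_z\big(\mathbb E[n_xn_z]\big)^2\le4\,\mathbb EZ\cdot\max_{x:\,g_x>0}\sum_zg_zG(x,z)^2.$$
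This computation is standard for intersections of random walks; see [12].
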